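# Timetables versus adaptive waiting on a dial-a-ride route with independent random travel times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firat and Woeginger [Operations Research Letters 39, 2011] decide in linear time whether a given dial-a-ride route can be scheduled. We study routes with $n$ stops, time windows, maximum ride times and independent random travel times, but without bounds on waiting. The driver may base every waiting decision on everything observed so far. We show that if some adaptive policy fails with probability $\theta$, then some fixed timetable fails with probability $O(\theta\log n)$, and that the logarithm cannot be avoided. For normal travel times, and for gamma travel times of shape at least one, the factor is bounded by an absolute constant, and by $e+o(1)$ as $\theta\to0$. In these cases a timetable that meets the guarantee up to a tolerance $\varepsilon$ can be computed in randomized time polynomial in $n$, $1/\theta$ and $1/\varepsilon$.

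*Keywords:* Dial-a-ride; stochastic travel times; adaptivity gap; joint chance constraint; difference constraint system.

## 1 Introduction

A dial-a-ride service promises its customers a time window and a limit on the duration of their ride. These promises pull in opposite directions. Leaving early protects the later deadlines, but it may force the vehicle to stand idle with passengers on board. Even when the route is fixed, one therefore has to decide where to wait and for how long.

Hunsaker & Savelsbergh [10] posed this problem for known travel times. Tang, Kong, Lau & Ip [18] found a gap in their algorithm, and Firat & Woeginger [7] solved the problem in linear time. On the road, travel times are not known in advance, and the question becomes how likely it is that all promises can be kept.

An instance consists of $n\ge2$ events that must be served in the order $1,\dots,n$, at times $x_1,\dots,x_n$. The start of the day is an additional event $0$ with $x_0=0$.

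**Travel times:** The leg from event $i-1$ to event $i$ takes time $\tau_i$. The random variables $\tau_1,\dots,\tau_n$ are independent, and the driver learns $\tau_i$ by traversing the leg.

**Time windows:** Event $i$ cannot be served before time $\alpha_i$, and should be served by time $\beta_i$.

**Ride times:** For every pickup and delivery pair $(p,j)$ we want $x_j-x_p\le\delta_{pj}$.

A *policy* chooses each $x_i\ge\max\{\alpha_i,\,x_{i-1}+\tau_i\}$ as a measurable function of $\tau_1,\dots,\tau_i$. It *fails* if at least one deadline or ride time limit is exceeded, and its *risk* is the probability of failure. A *timetable* is a vector $L$ with $L_0=0$ and $L_i\ge\alpha_i$. It defines the policy that serves event $i$ on arrival or at time $L_i$, whichever is later.

Apart from the randomness, this model differs from that of [7, 10] in one respect: as in the standard model of Cordeau & Laporte [3], there is no bound on the waiting time at a stop. Section 8 shows that this restriction and the independence assumption are both needed.

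A timetable is just $n$ numbers. An optimal policy is a much larger object, since the natural dynamic program has one continuous state variable for every passenger on board. Chassaing, Duhamel, Fleury & Lacomme [2] introduce three driving policies for dial-a-ride routes and estimate the probability that a solution stays feasible under them. For general temporal networks, Fang, Yu & Williams [6] compute chance-constrained schedules, and Akmal, Ammons, Li & Boerkoel [1] estimate the probability of a successful execution. We know of no earlier result that bounds the risk of a simple waiting rule on such a route by a multiple of the optimal risk. A ratio of this kind is called an adaptivity gap; see Dean, Goemans & Vondrák [4].

**Contribution of this paper.** We determine the worst-case order of this gap. For arbitrary independent travel times and any vehicle capacity, the best timetable has $O(\log n)$ times the risk of any policy (Sections 3 and 4). This is tight already for two-point distributions (Section 5).

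For normal travel times, and gamma travel times of shape at least one, the gap is bounded by a constant, and by $e+o(1)$ as the policy's risk $\theta$ tends to zero. The same holds for lognormal travel times if $\theta\le1/\ln^2n$ (Section 6). In these cases a suitable timetable can be computed from samples in time polynomial in $n$, $1/\theta$ and $1/\varepsilon$, where deadlines and limits may be exceeded by $\varepsilon$ times the longest window. With the same tolerance, we obtain a factor $O(\varepsilon^{-1}\log\varepsilon^{-1})$ for arbitrary independent travel times (Section 7).

## 2 Preliminaries

We treat the deadline of event $j$ as a pair $(0,j)$ with $\delta_{0j}=\beta_j$, and write $\mathcal P$ for the set of all pairs. The box $\prod_i[\alpha_i,\beta_i]$ is denoted by $\mathcal B$. We put $\tau(i,j)=\tau_{i+1}+\dots+\tau_j$. Nothing below requires the travel times to be non-negative.

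Except in Sections 5 and 8, we fix a policy $x$ whose risk is at most $\theta$. The set of travel time vectors on which it fails is denoted by $F$. Every policy satisfies

$$x_j\ \ge\ x_i+\tau(i,j)\qquad\text{for } i\le j. \tag{1}$$

We use Doob's maximal inequalities in their usual forms. A non-negative martingale with mean $\mu$ reaches level $u$ with probability at most $\mu/u$, and every martingale $X_0,\dots,X_k$ satisfies $\|\max_i|X_i|\|_2\le2\|X_k\|_2$. We also use the inequality of Harris [9]: decreasing events of independent random variables are non-negatively correlated.

## 3 Timetables and difference constraints

Firat & Woeginger [7] exploit the one-sided shape of the constraint system. Apart from its release time, an event is only pushed back by its immediate predecessor. All other constraints bound a later event from above in terms of an earlier one. We use the same shape to describe how a timetable can fail.

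A *test* is a triple $(p,i,j)$ with $(p,j)\in\mathcal P$ and $p\le i\le j$. We call $i$ its *cut*. An *array* is a family of real numbers $c=(c_{pi})_{0\le p\le i\le n}$. It *passes* the test $(p,i,j)$ if

$$c_{pi}+\tau(i,j)\ \le\ \delta_{pj}. \tag{2}$$

Let $\Phi(c)$ be the probability that $c$ fails at least one test. We identify a timetable $L$ with the array $c_{pi}=L_i-L_p$, and put

$$v(L,\tau)\ =\ \max_{\text{tests }(p,i,j)}\ \bigl(L_i-L_p+\tau(i,j)-\delta_{pj}\bigr).$$

**Lemma 1** *A timetable $L$ exceeds no deadline or ride time limit by more than $v(L,\tau)$. In particular, its risk is at most $\Phi(L)$. If $\Phi(L)<1$, then $L\in\mathcal B$.*

*Proof.* Let $y$ be the service times under $L$, and let $(p,j)\in\mathcal P$. Let $i$ be the last event in $p+1,\dots,j$ with $y_i=L_i$, or let $i=p$ if there is none. Then $y_j=y_i+\tau(i,j)$. Since $y_p\ge L_p$, in both cases $y_i-y_p\le L_i-L_p$. This proves the first two claims. The third follows from the tests $(0,j,j)$. □

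We call an array $c$ *$u$-likely* if $\Pr[x_i-x_p\ge c_{pi}]\ge u$ for all $p\le i$. Let $\sigma$ be an independent copy of $\tau$, and define

$$M_i(\tau)\ =\ \Pr\nolimits_\sigma\bigl[(\sigma_1,\dots,\sigma_i,\tau_{i+1},\dots,\tau_n)\in F\bigr].$$

The sequence $M_n,M_{n-1},\dots,M_0$ is the martingale obtained by revealing the travel times from the end of the route. Its mean is at most $\theta$.

**Lemma 2** *If a $u$-likely array $c$ fails a test with cut $i$, then $M_i(\tau)\ge u$. Consequently $\Phi(c)\le\theta/u$.*

*Proof.* Let the test be $(p,i,j)$. With probability at least $u$, the prefix $\sigma_1,\dots,\sigma_i$ leads to $x_i-x_p\ge c_{pi}$. If such a prefix is continued by $\tau_{i+1},\dots,\tau_n$, then (1) gives $x_j-x_p>\delta_{pj}$. The second claim follows from Doob's inequality. □

## 4 A logarithmic upper bound

Our timetable is a simulated run $L=x(\sigma)$ of the policy. Following a random path of an adaptive strategy is a known device in stochastic probing; see Gupta, Nagarajan & Singla [8]. If $L$ fails a test with cut $i$, then the policy fails on the hybrid vector $(\sigma_1,\dots,\sigma_i,\tau_{i+1},\dots,\tau_n)$. Each hybrid is distributed like $\tau$, so the expectation of $\Phi(L)$ is at most $(n+1)\theta$. To do better, we show that such a failure usually survives a small perturbation of the hybrid.

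Let $m\ge1$ be an integer. To *perturb* a coordinate means to replace it, with probability $1/m$, by a fresh draw from its distribution. Different coordinates are perturbed independently. The next proof uses the random partition idea of Peres [16].

**Lemma 3** *Let $z$ be a random vector with independent coordinates, and let $\tilde z$ arise by perturbing all of them. Call $z$ exceptional if $\Pr[\sum_l\tilde z_l\ge\sum_lz_l\mid z]<1/8$. Then $z$ is exceptional with probability at most $2e^{-m/8}$.*

*Proof.* Let $z'$ be an independent copy of $z$, and give each coordinate one of $m$ colors, independently and uniformly. Let $Y$ be the fraction of colors for which the sum of $z'_l-z_l$ over the coordinates of that color is non-negative. Given the coloring, these $m$ sums are independent and symmetric. Hoeffding's inequality yields $\Pr[Y<1/4]\le e^{-m/8}$.

Replacing $z$ by $z'$ on one fixed color is a perturbation. Hence an exceptional $z$ has $\mathbb E[Y\mid z]<1/8$, and Markov's inequality gives $\Pr[Y<1/4\mid z]>1/2$. □

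The following maximal inequality rests on the decomposition into a forward and a backward martingale, which is due to Lyons & Zheng [13]; see also Naor, Peres, Schramm & Sheffield [14].

**Lemma 4** *Let $A\subseteq\mathbb R^k$ contain $(\tau_1,\dots,\tau_k)$ with probability $r$. Let $f_i(z)$ be the probability that perturbing the coordinates $i+1,\dots,k$ of $z$ gives a point of $A$. Put $h^i=(\sigma_1,\dots,\sigma_i,\tau_{i+1},\dots,\tau_k)$. Then*

$$\Pr\Bigl[\max_{0\le i\le k}f_i(h^i)\ge1/8\Bigr]\ \le\ 2304\,mr.$$

*Proof.* Let $g_i$ be the average of $f_i$ over coordinate $i$, and put $D_i=f_i-g_i$. Then

$$f_i=g_i+D_i\qquad\text{and}\qquad f_{i-1}=g_i+(1-1/m)D_i. \tag{3}$$

Since $g_i$ and $D_i$ are orthogonal, $\|f_i\|_2^2-\|f_{i-1}\|_2^2\ge\|D_i\|_2^2/m$. As $f_k$ is the indicator of $A$, we get $\sum_i\|D_i\|_2^2\le mr$ and $\|f_0\|_2^2\le r$.

The hybrids $h^i$ and $h^{i-1}$ differ only in coordinate $i$, so $g_i(h^i)=g_i(h^{i-1})$. By (3),

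$$f_i(h^i)\ =\ f_0(h^0)+\sum_{l\le i}D_l(h^l)-(1-1/m)\sum_{l\le i}D_l(h^{l-1}). \tag{4}$$

The term $D_l(h^l)$ has mean zero given $\tau$ and $\sigma_1,\dots,\sigma_{l-1}$. Hence the first sum is a martingale in $i$, and its largest absolute value has norm at most $2\sqrt{mr}$.

The term $D_l(h^{l-1})$ has mean zero given $\sigma$ and $\tau_{l+1},\dots,\tau_k$. Hence $\sum_{l>i}D_l(h^{l-1})$ is a martingale for decreasing $i$. Subtracting it from the complete sum shows that the largest absolute value of the second sum in (4) has norm at most $3\sqrt{mr}$.

Altogether $\|\max_if_i(h^i)\|_2\le6\sqrt{mr}$, and Markov's inequality for the square completes the proof. □

**Lemma 5** *Let $0<u\le1$, $m=\lceil8\ln(2n^2/u)\rceil$ and $L=x(\sigma)$. Then $L$ is $u$-likely with probability at least $1-n^2u$, and*

$$\mathbb E\bigl[\Phi(L)\cdot\mathbf 1\{L\text{ is $u$-likely}\}\bigr]\ \le\ 2305\,m\theta.$$

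*Proof.* For $p<i$, the number $L_i-L_p$ is a draw from the distribution of $x_i-x_p$. The upper tail probability at such a draw is below $u$ with probability at most $u$. A union bound gives the first claim.

For the second claim, we bound the probability, over $\sigma$ and $\tau$, of the event $W$ that $L$ is $u$-likely and fails a test. Let $K$ be the largest index with $M_K(\tau)\ge u$. By Lemma 2, on $W$ this index exists and every failed test has cut at most $K$.

The event $K=k$ depends only on $\tau_{k+1},\dots,\tau_n$. Fix values of these variables for which it occurs. This leaves the distribution of $\sigma$ and $\tau_1,\dots,\tau_k$ unchanged. Put

$$A=\{z\in\mathbb R^k:(z,\tau_{k+1},\dots,\tau_n)\in F\}.$$

The probability of $A$ is $r=M_k(\tau)\ge u$. By Lemma 3, the probability that some consecutive subsequence of $\tau_1,\dots,\tau_k$ is exceptional is at most $2n^2e^{-m/8}\le u\le r$.

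Suppose that no such subsequence is exceptional, and that $L$ fails a test $(p,i,j)$ with $i\le k$. Perturb the coordinates $i+1,\dots,k$ of $h^i$. The policy still serves events $p$ and $i$ at times $L_p$ and $L_i$. With probability at least $1/8$, the sum of the coordinates $i+1,\dots,\min\{j,k\}$ does not decrease. In that case the policy fails, by (1). Thus $f_i(h^i)\ge1/8$.

By Lemma 4, the conditional probability of $W$ is therefore at most $r+2304\,mr\le2305\,mM_k$. Finally,

$$\sum_k\mathbb E\bigl[M_k\mathbf 1\{K=k\}\bigr]=\sum_k\Pr[\tau\in F,\ K=k]\le\theta. \qquad\square$$

For $u=1/(2n^2)$, the simulated run is $u$-likely with probability at least $1/2$. Hence some outcome has $\Phi(L)\le4610\,m\theta$. We have made no attempt to optimize this constant. Together with Lemma 1, we obtain our first main result.

**Theorem 6** *Let the travel times be independent, with arbitrary distributions. If some policy has risk at most $\theta$, then some timetable $L$ has risk at most $\Phi(L)=O(\theta\log n)$.* □

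## 5 A matching lower bound

In the following instance, the vehicle has to lose a prescribed amount of time along the route. A policy can do so whenever chance has made it safe. A timetable has to choose the places in advance.

Let $K\ge2$, $N=2^K$ and $H=N^2$. Every leg is either *slow*, with travel time $0$, or *fast*, with travel time $-H$. This is only a choice of clock. To obtain an equivalent instance with travel times in $\{0,H\}$, add $H$ to every leg, $iH$ to the $i$th window, and $(j-p)H$ to every ride time limit $\delta_{pj}$.

We write $e'$ for the delivery that belongs to a pickup $e$. The route starts with a pickup $a_1$, continues with $N$ blocks, and ends with $a'_{N+1}$. Block $b$ is the sequence

$$p_{b,0},\ \dots,\ p_{b,K+1},\quad a'_b,\quad a_{b+1},\quad p'_{b,0},\ \dots,\ p'_{b,K+1}.$$

- The legs into the events $a_b$ and $p_{b,0}$ are always fast. The legs into deliveries are always slow.
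- The leg into $p_{b,k}$ is slow with probability $1/2$ for $1\le k\le K$, and with probability $1/K^2$ for $k=K+1$.
- Passenger $a_b$ has ride time limit $0$, and passenger $p_{b,k}$ has limit $\lfloor2^{k-1}\rfloor$.
- The window of $a_1$ is $[0,0]$, the window of $a_{N+1}$ is $[NK/4,H]$, and all other windows are $[0,H]$.

**Lemma 7** *Some policy has risk at most $33/K^2$.*

*Proof.* Suppose that $a_b$ is served at time $t$. The policy serves $p_{b,0}$ at time $t+N$, and each further $p_{b,k}$ on arrival or at time $t$, whichever is later. Let $k^*\le K$ be the largest index such that the legs into $p_{b,1},\dots,p_{b,k^*}$ are all slow, with $k^*=0$ if the first is fast. The policy serves $a_{b+1}$ at time $t+2^{k^*}$, or at its release time if that is later. Deliveries are served on arrival. All these times lie in $[0,H]$. Hence the vehicle arrives by time $0$ after every fast leg, and the rule is admissible.

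The gains $2^{k^*}$ of the blocks are independent, with mean $K/2+1$ and second moment at most $2N$. By Chebyshev's inequality, their sum is below $NK/4$ with probability at most $32/K^2$. Outside this event, the release time of $a_{N+1}$ plays no role.

Passengers $p_{b,k}$ with $k\le k^*$ then have ride time $2^{k^*}-N\le0$. Those with $k>k^*$ have ride time at most $2^{k^*}\le2^{k-1}$. Passenger $a_b$ is delivered at time $t$, unless all $K+1$ random legs of block $b$ are slow. The probability that this happens in some block is at most $N2^{-K}/K^2=1/K^2$. □

**Lemma 8** *Every timetable has risk at least $1/(8K)$.*

*Proof.* Consider a timetable $L$ with risk below $1/2$. It lies inside the windows, so all service times lie in $[0,H]$. Hence every event that follows a fast leg is served exactly at its timetable time. Put $t_b=L(a_b)$ and $\Delta_b=t_{b+1}-t_b$. Then $\sum_b\Delta_b\ge NK/4$.

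Consider a block with $\Delta_b>0$, and let $k\le K+1$ be the largest index with $\lfloor2^{k-1}\rfloor<\Delta_b$. If $L(p_{b,k})\le t_b$, then passenger $p_{b,k}$ rides for at least $\Delta_b$ whenever the leg into $p_{b,k}$ is fast. This would give risk at least $1/2$. Hence $L(p_{b,k})>t_b$.

It follows that the limit of $a_b$ is exceeded whenever the legs into $p_{b,k+1},\dots,p_{b,K+1}$ are all slow. This excludes $k=K+1$, and so $\Delta_b\le2^k$. These legs are all slow with probability $2^{k-K}/K^2\ge\Delta_b/(NK^2)$.

These failure events are independent for different blocks, and their probabilities add up to at least $1/(4K)$. The risk is therefore at least $1-e^{-1/(4K)}\ge1/(8K)$. □

The route has $n=N(2K+6)+2$ events, so $K=\Theta(\log n)$.

**Theorem 9** *For infinitely many $n$ there is an instance with independent travel times, each taking at most two values, and a policy of risk at most $\theta=O(1/\log^2n)$, such that every timetable has risk $\Omega(\theta\log n)$.* □

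## 6 A constant bound for standard distributions

We call a travel time *log-concave* if it is constant or has a log-concave density. We call it *convex-normal* if it is distributed like $\varphi(Z)$, where $\varphi:\mathbb R\to\mathbb R$ is convex and $Z$ is standard normal. Both properties are preserved by adding a constant.

Normal and lognormal distributions are clearly convex-normal. So are gamma distributions: this follows from the convex ordering of the gamma family by van Zwet [19], on letting one shape parameter tend to infinity. Normal distributions, and gamma distributions of shape at least one, are also log-concave.

Put $Q(t)=\Pr[Z>t]$. We need two classical results.

**Proposition 10** *(Ehrhard [5]) If convex sets $A,B\subseteq\mathbb R^n$ have standard Gaussian measure at least $1-Q(a)$ and $1-Q(b)$, and $0\le\lambda\le1$, then $\lambda A+(1-\lambda)B$ has measure at least $1-Q(\lambda a+(1-\lambda)b)$.* □

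**Proposition 11** *(FKG inequality; see Karlin & Rinott [11]) If a random vector has a density $f$ with $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$ for all $s,s'$, then any two decreasing events are non-negatively correlated. Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.* □

Suppose that $\tau_i=\varphi_i(Z_i)$ with convex $\varphi_i$ and independent standard normal $Z_i$. Then the constraints (2) define a convex set of pairs $(c,Z)$. By Proposition 10, the function

$$\psi(c)\ =\ Q^{-1}(\Phi(c))\ \in\ (-\infty,+\infty] \tag{5}$$

is concave on the convex set of arrays with $\Phi(c)<1$.

We will write an average run of the policy as an average of $u$-likely arrays. Lemma 2 says nothing about these arrays when $u<\theta$, and the next two lemmas fill this gap. Put $V_i=\Pr[\tau\in F\mid\tau_1,\dots,\tau_i]$.

**Lemma 12** *Let all travel times be log-concave. If an array $c$ satisfies $\Pr[x_i-x_p\ge c_{pi}\text{ and }V_i\le1/2]\ge u>0$ for all $p\le i$, then $1-\Phi(c)\ge e^{-2\theta/u}$.*

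*Proof.* Let $S_i$ be the event that $x_k-x_p+\tau(k,j)\le\delta_{pj}$ for all tests $(p,k,j)$ with $k\le i$. Then $S_0\supseteq\dots\supseteq S_n$, and by (1) the event $S_n$ says that the policy succeeds.

We process the tests one at a time, in non-increasing order of their cuts. Let $\Gamma$ be the event that $c$ passes all tests processed so far. We follow the quantity $\pi=\Pr[S_i\mid\Gamma]$, where $i$ is the current cut. Initially $\pi\ge1-\theta$, and lowering $i$ cannot decrease $\pi$.

Let $(p,i,j)$ be the next test, let $B$ be the event that $c$ passes it, and put $b=\Pr[B\mid\Gamma]$. Both $\Gamma$ and $B$ are independent of $\tau_1,\dots,\tau_i$. Fix this prefix, and write $\Pr'$ for probabilities over the remaining travel times.

Call the prefix *active* if $x_i-x_p\ge c_{pi}$ and $V_i\le1/2$. For an active prefix, $S_i$ implies $B$. Moreover, $S_i$ and $\Gamma$ are decreasing in the remaining travel times, so Harris's inequality gives $\Pr'[S_i\mid\Gamma]\ge\Pr'[S_i]\ge1/2$. Since active prefixes exist, $b\ge1/2$. For every active prefix,

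$$\Pr{}'[S_i\mid\Gamma\cap B]\ =\ \frac{\Pr'[S_i\mid\Gamma]}{b}\ \ge\ \Pr{}'[S_i\mid\Gamma]+\frac12\ln\frac1b. \tag{6}$$

Now consider an arbitrary prefix. Use the partial sums $s_l=\tau(i,l)$ for $l>i$ as coordinates, omitting those for which $\tau_l$ is constant. Given $\Gamma$, their density is a product of log-concave functions, each of one coordinate or of the difference of two coordinates. These functions are the densities of the legs and the indicators of the processed tests. Each factor satisfies the condition of Proposition 11, and hence so does the product. The events $S_i$ and $B$ are given by upper bounds on single coordinates, and so they are decreasing. Therefore

$$\Pr{}'[S_i\mid\Gamma\cap B]\ \ge\ \Pr{}'[S_i\mid\Gamma]. \tag{7}$$

Averaging (6) and (7) over the prefixes shows that this test raises $\pi$ by at least $(u/2)\ln(1/b)$. The total rise is at most $\theta$, and the product of all the numbers $b$ is $1-\Phi(c)$. □

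Let $G$ be an event of positive probability on which $x\in\mathcal B$. For $0<u<1$ define the quantile array $q^u$ by

$$q^u_{pi}\ =\ \max\{t:\ \Pr[x_i-x_p\ge t\mid G]\ge u\}.$$

In the rest of this section, asymptotic notation refers to $\theta\to0$. It is uniform in $n$ and in the instance.

**Lemma 13** *Suppose that (i) all travel times are log-concave, or (ii) $\theta\le1/\ln^2n$. For sufficiently small $\theta>0$, the event $G$ can be chosen such that $\Pr[G]=1-o(1)$ and*

$$1-\Phi(q^u)\ \ge\ \exp\Bigl(-\frac{4}{u\sqrt\theta}\Bigr)\qquad\text{for all }0<u<1. \tag{8}$$

*Proof.* In case (i), let $G$ be the event that $V_i\le1/2$ for all $i$. Doob's inequality gives $\Pr[G]\ge1-2\theta\ge1/2$. Since $V_n$ is the indicator of failure, $x\in\mathcal B$ on $G$. Lemma 12 with parameter $u/2$ gives $1-\Phi(q^u)\ge e^{-4\theta/u}$, which implies (8).

In case (ii), let $G$ be the event that the run $x(\tau)$, regarded as a timetable, has $\Phi(x(\tau))\le1/2$. By Lemma 1, $x\in\mathcal B$ on $G$. Lemma 5 with parameter $\theta/n^2$ and Markov's inequality give

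$$1-\Pr[G]\le\theta+O(\theta\ln(n/\theta))=o(1).$$

Now draw $k=\lceil3\ln n/u\rceil\le4/(u\sqrt\theta)$ independent runs conditioned on $G$. For fixed $p<i$, all of them have $x_i-x_p<q^u_{pi}$ with probability at most $e^{-uk}\le n^{-3}$. Hence there are $k$ timetables, each with $\Phi\le1/2$, such that the entrywise maximum of their arrays is at least $q^u$. If all of them pass all tests, then so does $q^u$. By Harris's inequality this has probability at least $2^{-k}$. □

**Theorem 14** *For every $\kappa>e$ there is a $\theta_0>0$ with the following property. Let the travel times be independent and convex-normal, and let some policy have risk at most $\theta>0$. Suppose that (i) all travel times are log-concave, or (ii) $\theta\le1/\ln^2n$. If $\theta\le\theta_0$, then some timetable $L$ has risk at most $\Phi(L)\le\kappa\theta$. Without the condition $\theta\le\theta_0$, the same holds with an absolute constant in place of $\kappa$.*

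*Proof.* Take $G$ from Lemma 13, and let $L=\mathbb E[x\mid G]$. This is a timetable, and its array equals $\int_0^1q^u\,du$. Put $\theta'=\theta/\Pr[G]=(1+o(1))\theta$ and $z=Q^{-1}(\theta')$. Then $z\to\infty$ and $z\le\sqrt{2\ln(1/\theta)}$. Since the function (5) is concave, Jensen's inequality gives

$$(z-\psi(L))^+\ \le\ \int_0^1(z-\psi(q^u))^+\,du. \tag{9}$$

First let $u\ge2\theta'$. The array $q^u$ is $(u\Pr[G])$-likely. Lemma 2 gives $\psi(q^u)\ge t$, where $t=Q^{-1}(\theta'/u)\in[0,z]$. The function

$$Q(t)\,e^{t^2/2}\ =\ \frac1{\sqrt{2\pi}}\int_0^\infty e^{-ts-s^2/2}\,ds$$

is decreasing in $t$. Hence $Q(t)/Q(z)=1/u$ implies $z^2-t^2\le2\ln(1/u)$. Using $z-t\le(z^2-t^2)/z$, we obtain

$$z-t\ =\ \frac{z^2-t^2}{2z}+\frac{(z-t)^2}{2z}\ \le\ \frac{\ln(1/u)}z+\frac{2\ln^2(1/u)}{z^3}.$$

These values of $u$ therefore contribute at most $1/z+4/z^3$ to (9).

Next let $u<2\theta'$. From (8) and the bound $Q(t)\le e^{-t^2/2}$ for $t\ge0$, we get $\psi(q^u)\ge-(8/(u\sqrt\theta))^{1/2}$. These values of $u$ contribute $O(\theta z+\theta^{1/4})=o(1/z)$.

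Thus $\psi(L)\ge z-(1+o(1))/z$. Since $Q(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ as $t\to\infty$, it follows that

$$\Phi(L)\le(e+o(1))\,Q(z)=(e+o(1))\,\theta.$$

For the last statement, take $\theta_0$ for $\kappa=3$ and note that $\Phi(L)\le1\le\theta/\theta_0$ when $\theta>\theta_0$. □

## 7 Computing a timetable

So far our timetables were built from a policy that we do not know. We now find them directly. We assume that the travel times can be sampled, and count samples and arithmetic operations. Let $T=\max_i(\beta_i-\alpha_i)$. If $T=0$ there is nothing to choose, so we rescale time to $T=1$. Let $0<\varepsilon\le1/2$ and $0<\theta\le1/2$.

**Proposition 15** *(Lee, Sidford & Vempala [12, Theorems 14 and 15]) Let a convex set $S\subseteq\mathbb R^d$ lie between two given concentric balls of radii $r$ and $R\ge1$. Suppose that an oracle, given $w$ and $\rho>0$, asserts either that $w$ is within distance $\rho$ of $S$ or that $w\notin S$, and errs with probability at most $\rho$. Then, with probability at least $2/3$, one can find a point within distance $\eta$ of $S$ whose last coordinate exceeds the minimum over $S$ by at most $\eta$. The running time, the number of oracle calls and $1/\rho$ are polynomial in $d$, $R/r$ and $R/\eta$.* □

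**Lemma 16** *Let every travel time be log-concave or convex-normal. Suppose that some timetable $L^*$ has $\Phi(L^*)\le\phi$, where $0<\phi\le1/4$ is given. In time polynomial in $n$, $1/\phi$ and $1/\varepsilon$, one can find with probability at least $2/3$ a timetable $L$ with $\Pr[v(L,\tau)>\varepsilon]\le(1+\varepsilon)\phi$.*

*Proof.* Put $g(L,s)=\Pr[v(L,\tau)\le s]$. The condition $v(L,\tau)\le s$ is jointly convex in $L$, $s$ and the underlying log-concave or normal variables. Marginals of log-concave functions are log-concave (Prékopa [17]), so $g$ is log-concave. Let $\gamma=1-(1+\varepsilon)\phi\ge1/2$, and define

$$D=\prod_i[\alpha_i,\alpha_i+1]\times[0,3],\qquad S=\{w\in D:\ g(w)\ge\gamma\}.$$

The set $S$ is convex and contains $(L^*,0)$. Every point of $D$ with $s\ge2$ has $g\ge1-\phi\ge\gamma(1+\varepsilon\phi)$. These points form a unit cube, whose center we call $w_0$. Thus $S$ lies between the balls around $w_0$ of radii $1/2$ and $R=\sqrt n+3$.

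To implement the oracle, put $\lambda=\rho/R$ and $\gamma'=\gamma(1+\varepsilon\phi)^{-\lambda}$. If $w\in D$ and $g(w)\ge\gamma'$, then log-concavity gives $(1-\lambda)w+\lambda w_0\in S$, so $w$ is within distance $\rho$ of $S$. If $w\notin D$ or $g(w)<\gamma$, then $w\notin S$. Since $\gamma-\gamma'=\Omega(\lambda\varepsilon\phi)$, polynomially many samples suffice to make a correct assertion with probability $1-\rho$.

Proposition 15 with $\eta=\varepsilon/4$ yields a point $(L,s)$ with $s\le\eta$, within distance $\eta$ of some $(L',s')\in S$. Raise every $L_i<\alpha_i$ to $\alpha_i$. Then $v(L,\tau)\le v(L',\tau)+2\eta$ and $s'\le2\eta$, which proves the claim. □

**Lemma 17** *For arbitrary independent travel times, in time polynomial in $n$ and $1/\theta$ one can find with probability at least $2/3$ a timetable $L$ with $\Pr[v(L,\tau)>\varepsilon]=O(\theta\varepsilon^{-1}\log\varepsilon^{-1})$.*

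*Proof.* For fixed $\tau$, the function $v(\cdot,\tau)$ varies by at most $2$ over $\mathcal B$. Let $U$ be the event that $v(\alpha,\tau)\le2$. If the policy succeeds, then $x(\tau)\in\mathcal B$ and $v(x(\tau),\tau)\le0$. Hence $\Pr[U]\ge1-\theta$. On $U$ we have $v\le4$ throughout $\mathcal B$. Consider the convex function

$$\Lambda(L)=\mathbb E\bigl[\mathbf 1_U\,(v(L,\tau)-\varepsilon/2)^+\bigr].$$

Let $\bar L=\mathbb E[x\mid\tau\notin F]$ and $0<t\le4$. Given success, $x_i-x_p$ exceeds its mean by at most $2$. By Markov's inequality, it is at least its mean minus $t$ with conditional probability at least $t/(2+t)\ge t/6$. Hence the array $\bar L_i-\bar L_p-t$ is $(t/12)$-likely. Lemma 2 gives $\Pr[v(\bar L,\tau)>t]\le12\theta/t$, and integration gives $\Lambda(\bar L)\le12\theta\ln(8/\varepsilon)$.

One sample of $\tau$ gives an unbiased estimate of a subgradient of $\Lambda$, with norm at most $\sqrt2$. The box $\mathcal B$ has diameter at most $\sqrt n$. After $k$ steps, the projected stochastic subgradient method with averaging therefore has expected error $O(\sqrt{n/k})$; see Nemirovski, Juditsky, Lan & Shapiro [15]. With $k=O(n/\theta^2)$, it finds an $L\in\mathcal B$ with $\Lambda(L)\le\Lambda(\bar L)+\theta$ with probability at least $2/3$. Finally, $\Pr[v(L,\tau)>\varepsilon]\le\theta+2\Lambda(L)/\varepsilon$. □

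We apply Lemma 16 with the bounds $\phi$ from Theorems 6 and 14, where we may assume $\kappa\theta_0\le1/4$. If $\phi>1/4$, then every timetable has risk at most $4\phi$. With Lemmas 1 and 17, this gives the following result.

**Theorem 18** *Let the travel times be independent and accessible by sampling. Let $\theta,\varepsilon\in(0,1/2]$ be given, and suppose that some policy has risk at most $\theta$. In time polynomial in $n$, $1/\theta$ and $1/\varepsilon$, one can find with probability at least $2/3$ a timetable whose probability of exceeding some deadline or ride time limit by more than $\varepsilon T$ is at most*

*(a) $O(\theta)$, if the travel times are convex-normal and (i) or (ii) of Theorem 14 holds, and $(1+\varepsilon)\kappa\theta$ if moreover $\theta\le\theta_0$;*

*(b) $O(\theta\log n)$, if every travel time is log-concave or convex-normal;*

*(c) $O(\theta\varepsilon^{-1}\log\varepsilon^{-1})$, for arbitrary distributions.* □

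## 8 Final remarks

Independence cannot be dropped. Take three events, the pair $(1,3)$ with limit $2$, the window $[2,2]$ for event $2$, and windows $[0,4]$ otherwise. Let $\tau$ be $(0,2,0)$ or $(1,0,2)$ with equal probability. A policy recognizes the case from $\tau_1$, and never fails if it serves the pickup at time $0$ or $2$, respectively. A timetable fails in the first case if $L_1>0$, and in the second case if $L_1<2$.

The waiting bounds of [7, 10] also make the gap unbounded. Take six events, and permit waiting only at events $2$ and $5$. The pairs $(1,3)$ and $(4,6)$ have limit $1$, event $5$ has window $[2,4]$, and all other windows are $[0,4]$. Let $\tau_1=0$ with probability $\eta$ and $\tau_1=1$ otherwise. Independently, let $\tau_6=1$ with probability $\eta$ and $\tau_6=0$ otherwise. All other legs take no time.

A policy that waits one time unit at event $2$, and as little as possible at event $5$, has risk $\eta^2$. A timetable with $L_2>1$ fails when $\tau_1=0$, and one with $L_2\le1$ fails when $\tau_6=1$. Thus every timetable has risk at least $\eta$. It remains open whether a richer class of simple policies is near-optimal under waiting bounds.

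We also do not know whether the gap is constant for all log-concave travel times, or for arbitrary independent travel times when the vehicle capacity is fixed. The instance of Section 5 carries $\Theta(\log n)$ passengers at once.
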